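# LAYER-WISE GRADIENT COMPRESSION WITH EXACT ERROR PROPAGATION AND DIMENSION-FREE COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Communication limits the speed of data-parallel training. Layer-wise compression schemes rely on error estimates that miss how errors compound across layers, and their guarantees deteriorate with the number of parameters. We propose Noise-Absorbing Compression (NAC), in which nodes inject Gaussian noise into every layer and withdraw it as fast as compression noise accumulates. Up to an explicit remainder, the cost of compressing all layers at all steps then reduces to one number: the loss of the initial network under that noise. This yields three communication bounds that do not depend on the dimension. First, for nonconvex, nonsmooth losses with initial noisy gap $\Delta$, finding an $\varepsilon$-stationary point of the noisy loss, in the norm set by the noise, takes $\Theta(\Delta^2/\varepsilon^2)$ bits. Second, for losses in $[0,\Delta]$ whose Hessians have Frobenius norm at most $H$, finding an $\varepsilon$-stationary point of the original loss takes $\Theta(\Delta^2H^2/\varepsilon^4)$ bits. No weaker Schatten norm permits a dimension-free bound. Third, convex training needs only a logarithmic factor more bits than describing a noise-tolerant solution.

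## 1 INTRODUCTION

In data-parallel training, nodes exchange gradients at every step to keep their copies of a model identical. Compression reduces this traffic, and layer-wise schemes compress each layer according to its sensitivity (Alimohammadi et al., 2024). Their success depends on how that sensitivity is measured.

GenComp (Anonymous, 2027) reports that measuring error on activations can permit stronger compression, and that one early measurement often suffices. It leaves open how to capture the error that compounds through the layers. Its convergence theorem explains neither observation. That theorem works in gradient space and pays the square of each layer's compression ratio, which grows with the model at fixed bandwidth.

We study the question behind these observations: *can a single measurement of a network's tolerance to activation noise determine how many bits it takes to train, whatever its size?* The difficulty is that compression noise accumulates. It later acts on weights at which nothing was measured, and the usual analyses charge for it through the dimension or the trace of the Hessian. We avoid this charge by starting with all the noise already present. Each node simulates the compression noise that has yet to arrive, so the total variance never changes.

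Our contributions are as follows. **1)** We give a compressor whose propagated error is determined by one measurement at initialization, without assuming smoothness, convexity or similar local data. **2)** We prove that its communication is optimal for finding stationary points of the noisy loss. **3)** For bounded smooth losses, we show that a Schatten-$r$ bound on the Hessian permits dimension-free communication exactly when $r\le2$, and we determine the high-dimensional complexity for every finite $r\ge2$. **4)** For convex losses, we match the description length of the solution up to a logarithm.

## 2 RELATED WORK

**Gradient compression.** L-GreCo (Alimohammadi et al., 2024) and GenComp minimize communication under a budget on a sum of per-layer errors. For nonsmooth convex problems, worst-case rates with memoryless quantizers (Mayekar & Tyagi, 2020) or general contracting compressors (Yang et al., 2026) depend on the dimension or the compression ratio. Acharya et al. (2019) obtain logarithmic dependence on the dimension for norm-bounded linear models and related convex problems.

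**Dimension-free communication.** The closest work is CORE (Yue et al., 2023), which transmits projections of the gradient onto shared Gaussian vectors. Its nonconvex bound uses the nuclear norm of the Hessian and Hessian Lipschitz continuity. Analyses of zeroth-order training make a similar effective-rank assumption (Malladi et al., 2023; Li et al., 2025), and Zelikman et al. (2023) quantize the transmitted projections. We also use shared projections. To our knowledge, earlier dimension-free bounds for general nonconvex losses require such a trace-type condition. Our main theorem has no curvature assumption. Our result for the original loss needs only the Frobenius norm, which can be $\sqrt d$ times smaller than the nuclear norm.

**Noise and description length.** Gaussian smoothing (Nesterov & Spokoiny, 2017) and its gradual removal (Iwakiri et al., 2022) are standard tools. Hegazy et al. (2024) shape compression error into Gaussian noise and propose using it for smoothing. The code length of noisy weights is due to Hinton & van Camp (1993). Our proof uses the heat-semigroup martingale familiar from stochastic control (Boué & Dupuis, 1998). The new step is to match the removal of smoothing to the accumulation of compression noise.

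## 3 PROBLEM SETUP AND LAYER-WISE NOISE PROFILES

There are $P$ nodes, and the parameters $x\in\mathbb R^d$ are divided into $L$ layers. The objective is
$$f=\frac1P\sum_{p=1}^Pf^p,\qquad f^p(x)=\mathbb E_{\xi\sim\mathcal D^p}F(x;\xi),$$
with arbitrary local distributions $\mathcal D^p$. Each $F(\cdot;\xi)$ is locally Lipschitz. To exchange derivatives and expectations, we assume $|F|+\|\nabla F\|\le C(\xi)(1+\|x\|)^k$ for some $k$ and some square-integrable $C(\xi)$. These quantities enter none of our bounds. Throughout, $Z$ is a standard Gaussian vector.

In a *$K$-bit protocol*, nodes upload messages to an aggregator that has no data. The aggregator broadcasts $K$ bits in total, and the output is a function of those bits and of shared randomness. Our lower bounds allow unlimited uploads and computation. Their proofs apply equally to protocols that upload $K$ bits in total.

**Definition 1 (Noisy loss).** A *profile* $\sigma=(\sigma_1,\dots,\sigma_L)$ assigns a positive noise level to each layer. Let $\Sigma$ be the diagonal matrix equal to $\sigma_\ell$ on layer $\ell$, and set
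$$f_\sigma(x)=\mathbb Ef(x+\Sigma Z),\qquad \|g\|_\sigma=\|\Sigma g\|.$$

This is a measurement in activation space. If a dense layer is applied once to an input $a$, its perturbed pre-activation has law $\mathcal N(Wa,\sigma_\ell^2\|a\|^2I)$ (Kingma et al., 2015). The input $a$ already carries the perturbations of earlier layers, so $f_\sigma$ includes every interaction between layers. For any architecture and profile, one noisy forward pass estimates it without bias.

## 4 NOISE-ABSORBING COMPRESSION

**Aggregating one bit.** NAC communicates only through the following operation.

**Definition 2 (Vote).** A *vote* takes numbers $y^1,\dots,y^P$ and uses fresh randomness to broadcast a sign $\chi\in\{-1,1\}$ whose distribution depends only on their mean $y$.

We use two votes. Both use shared independent dithers $U^p$, uniform on $[0,1)$.

- **Sign vote with precision $\nu$.** Node $p$ uploads $q^p=\lfloor y^p/\nu+U^p\rfloor$. The aggregator broadcasts the sign of $\sum_p(q^p-U^p+\frac12)$.
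- **Phase vote with threshold $\varepsilon$.** Let $N$ be the least power of two with $N\ge8\sqrt P$, and let $\omega$ be shared and uniform on $[0,1/\varepsilon]$. Node $p$ uploads $q^p=\lfloor N\omega y^p/(2\pi P)+U^p\rfloor\bmod N$. The aggregator broadcasts a random sign with mean $\sin\big(\frac{2\pi}N\sum_p(q^p-U^p+\frac12)\big)$.

The phase vote is a periodic quantizer in the spirit of Boufounos (2012). Each node uploads at most $4+\frac12\log_2P$ bits, however much the local values differ.

**Algorithm 1 (NAC).** Fix a profile $\sigma$, a start $x_0$, a number of steps $T$, a number of bits per step $b$, and a local batch size $B$. Put
$$K=bT,\qquad h=(2K)^{-1/2},\qquad s_t^2=1-\frac t{2T}.$$
For $t=0,\dots,T-1$:

1. Node $p$ computes $g_t^p=\frac1B\sum_{j=1}^B\Sigma\nabla F(x_t+s_t\Sigma Z_j;\xi_j)$ from private independent draws.
2. For $i=1,\dots,b$, the nodes draw a shared $z_i\sim\mathcal N(0,I)$ and vote on $\langle z_i,g_t^p\rangle$, obtaining $\chi_i$.
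3. Every node sets $x_{t+1}=x_t-h\Sigma\sum_i\chi_iz_i$.

The final model is $x_{\rm out}=x_T+s_T\Sigma Z$, with a shared $Z$.

**Why the dimension disappears.** Orthogonally to the averaged gradient, $\chi_iz_i$ is exactly Gaussian. In rescaled coordinates, a step adds variance $bh^2$ in those $d-1$ directions. The injected variance falls by $s_t^2-s_{t+1}^2=bh^2$, so the two changes cancel and a one-dimensional problem remains.

## 5 THEORETICAL GUARANTEES

We state the results here and prove them in Appendices A and B.

**One measurement accounts for all compression error.** We use a moment bound along the run, as GenComp does.

**Assumption 3.** At every node and step, $\mathbb E\|\nabla F(x_t+s_t\Sigma Z;\xi)\|_\sigma^2\le G^2$.

Per-layer second-moment bounds $M^{(\ell)}$ give $G^2=\sum_\ell\sigma_\ell^2M^{(\ell)}$.

**Theorem 4 (Loss identity).** *Let $T\ge8b$, and use the sign vote with $\nu=G/\sqrt{PB}$. Under Assumption 3,*
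$$\mathbb Ef(x_{\rm out})=\mathbb Ef_\sigma(x_0)-\sqrt{\frac K\pi}\left(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f_{s_t\sigma}(x_t)\|_\sigma+\mathrm{err}\right),$$
*where $|\mathrm{err}|\le5G\sqrt{b/T}+4G/\sqrt{PB}$. Each node uploads $O(\log(2PB))$ expected bits per vote.*

The left side is the original loss of the final model. On the right, the noise of all layers and steps is charged once, through $f_\sigma(x_0)$. The remainder comes from finite steps and finite batches, and contains neither the dimension nor a compression ratio.

**Optimal communication for arbitrary networks.** Let $\tau$ be an independent uniform index in $\{0,\dots,T-1\}$.

**Theorem 5 (Nonconvex and nonsmooth optimization).** *Let $\varepsilon\le G\le\Delta$. In (a) and (b), suppose that Assumption 3 holds and $\mathbb Ef_\sigma(x_0)-\inf f\le\Delta$.*

*(a) Use the sign vote of Theorem 4 with*
$$b=\lceil\Delta/G\rceil,\qquad T=\lceil400\Delta G/\varepsilon^2\rceil,\qquad PB\ge64G^2/\varepsilon^2.\tag{1}$$
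*Then $K\le802\Delta^2/\varepsilon^2$ and $\mathbb E\|\nabla f_{s_\tau\sigma}(x_\tau)\|_\sigma\le\varepsilon$.*

*(b) Use the phase vote with threshold $\varepsilon$, and replace $\varepsilon$ by $\varepsilon/12$ in (1). Then $K=O(\Delta^2/\varepsilon^2)$, and $\|\nabla f_{s_\tau\sigma}(x_\tau)\|_\sigma\le\varepsilon$ with probability at least $3/4$.*

*(c) Suppose $G\ge8\varepsilon$, $1\le K\le10^{-4}\Delta^2/\varepsilon^2$ and $d\ge36K$. For every profile and $K$-bit protocol, there is a convex $f\ge0$ with $\|\nabla f\|_\sigma\le G$ and $f_\sigma(0)\le\Delta$ on which the following holds with probability at least $0.95$: the output $\hat x$ satisfies $\|\nabla f_{s\sigma}(\hat x)\|_\sigma>\varepsilon$ for all $s\in(0,1]$.*

The broadcast is therefore optimal for every $P$, and the uploads in (b) are optimal for fixed $P$. The step and sample counts in (1) have the same order as in the standard analysis of uncompressed minibatch SGD (Ghadimi & Lan, 2013), applied to the smoothing of a Lipschitz loss.

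**Stationary points of the original loss.** Let $\|\cdot\|_{S_r}$ be the $\ell_r$ norm of the singular values. Thus $r=1$ gives the nuclear norm and $r=2$ the Frobenius norm.

**Theorem 6 (Threshold for dimension-free communication).** *Let $2\le r<\infty$ and $\kappa=\Delta H/\varepsilon^2\ge64$. Consider twice continuously differentiable losses $f^p:\mathbb R^d\to[0,\Delta]$ with $\|\nabla^2f^p\|_{S_r}\le H$ everywhere, where node $p$ can evaluate $\nabla f^p$. The task is to output $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.*

*(a) NAC with the phase vote solves it with $K=O(\kappa^2d^{1-2/r})$.*

*(b) Every protocol that solves it has $K\ge2^{-13}\min\{d,\kappa^2d^{1-2/r}\}-3$.*

The bounds match in order when $d\ge\kappa^r$. At $r=2$ they give $\Theta(\Delta^2H^2/\varepsilon^4)$. A Schatten-$r$ bound with $r\le2$ implies a Frobenius bound, so *dimension-free communication is possible exactly when $r\le2$*.

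The distinction matters for hidden layers. For $n$ units with activation $\varphi$ and a unit-norm readout $v$, the map $x\mapsto\sum_iv_i\varphi(x_i)$ has Hessian Frobenius norm at most $\|\varphi''\|_\infty$. Its nuclear norm can grow as $\sqrt n$.

**Convex training costs little more than describing the solution.** The code length of noisy weights $\mathcal N(u,\Sigma^2)$ relative to $\mathcal N(x_0,\Sigma^2)$ is their KL divergence, $\frac12\|\Sigma^{-1}(u-x_0)\|^2$.

**Theorem 7 (Convex optimization).** *Let $R\ge2$, and fix $x_0$.*

*(a) Suppose $f$ is convex and $\mathbb E_\xi\|\nabla F(x;\xi)\|_\sigma^2\le G^2$ at every node for almost every $x$. Run NAC with $b=1$, $K\ge200R^2\ln R$, $PB\ge2K$ and the sign vote of Theorem 4. Then*
$$\mathbb Ef(x_{\rm out})\le\min_{\|\Sigma^{-1}(u-x_0)\|\le R}f_\sigma(u)+24G.$$

*(b) If $1\le K\le R^2/12$ and $d\ge R^4$, then for every $K$-bit protocol there is such a loss for which the minimum above is at most $G$, while $\mathbb Ef(\hat x)\ge GR/4$.*

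Only the noise tolerance of $u$ enters (a). The additive term can be made small by scaling down $\sigma$, which cannot increase $f_\sigma(u)$ for convex $f$.

## 6 CONSEQUENCES FOR DEEP NETWORKS

**Random initialization pays for the noise.** Suppose layer $\ell$ is normally initialized with independent $\mathcal N(0,2/n_\ell)$ weights, where its fan-in $n_\ell$ is at most $n$. For $\delta\in(0,1]$, take $\sigma_\ell=\delta\sqrt{2/n_\ell}$ and draw $x_0$ with variances $2(1-\delta^2)/n_\ell$. Then $x_0+\Sigma Z$ has the usual distribution, so $\mathbb Ef_\sigma(x_0)$ is exactly the usual expected initial loss.

Since $\|g\|_\sigma\ge\delta\sqrt{2/n}\,\|g\|$, Theorem 5 brings the expected Euclidean gradient norm of the noisy loss below $\varepsilon$ with
$$O\big(n\Delta^2/(\delta\varepsilon)^2\big)$$
broadcast bits over the whole run. Depth and parameter count enter only through $\Delta$, the larger of $G$ and the usual initial gap.

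**Goldstein stationarity.** A point is $(\delta,\varepsilon)$-stationary if the closed convex hull of the gradients within distance $\delta$ contains a vector of Euclidean norm at most $\varepsilon$. We measure this distance in any norm $\|\cdot\|_\circ\le\|\cdot\|$.

**Corollary 8.** *Let $f$ be $\Lambda$-Lipschitz in $\|\cdot\|_\circ$, with $\mathbb E_\xi\|\nabla F\|^2\le\Lambda^2$ almost everywhere at every node. Suppose $f(x_0)-\inf f\le\Delta_0$, $\varepsilon\le\Lambda$ and $\Lambda\delta\le\Delta_0$. Put $w=\mathbb E\|Z\|_\circ+\sqrt{2\ln(4\Lambda/\varepsilon)}$. With probability at least $3/4$, cyclic restarts of NAC find a $(\delta,\varepsilon)$-stationary point using $O(w^2\Lambda\Delta_0/(\delta\varepsilon^2))$ votes.*

For the Euclidean norm, $w^2=O(d+\log(\Lambda/\varepsilon))$. For comparison, the method of Cutkosky et al. (2023) uses $O(\Lambda^2\Delta_0/(\delta\varepsilon^3))$ gradients of $d$ entries each, although it needs fewer samples. For the largest spectral norm among $L$ weight matrices of side at most $n$, we have $w^2=O(n+\log(L\Lambda/\varepsilon))$.

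## 7 LIMITATIONS, FUTURE WORK AND CONCLUSION

The loss identity is specific to our compressor and does not describe top-$k$ or low-rank compression. Theorem 5 concerns the noisy loss, and Theorem 6 requires a bounded loss. Each vote takes $O(d)$ local arithmetic, Theorem 7 uses large batches, and we report no experiments. The logarithm in Theorem 7 and the exact complexity for $1<r<2$ remain open.

We showed that injected noise can absorb compression noise. One measurement then accounts for error propagation through all layers, and the resulting communication is optimal in the two nonconvex settings studied here.

## A PROOFS OF THE UPPER BOUNDS

### A.1 PRELIMINARIES

Replacing $F(x;\xi)$ by $F(\Sigma x;\xi)$ reduces Theorems 4, 5 and 7 to $\Sigma=I$. In their proofs we write $f_s(x)=\mathbb Ef(x+sZ)$. Let $c=\sqrt{2/\pi}$.

We use two standard facts (Boucheron et al., 2013). The Gaussian Poincaré inequality states that $\mathbb E\|\Phi(Z)-\mathbb E\Phi(Z)\|^2\le\mathbb E\|\nabla\Phi(Z)\|_F^2$ for Lipschitz, vector-valued $\Phi$. Gaussian concentration states that $\Pr(\Phi(Z)>\mathbb E\Phi(Z)+t)\le e^{-t^2/2}$ for real, 1-Lipschitz $\Phi$.

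Fix local vectors $g^p$ with mean $g$. Let $e=g/\|g\|$, or any unit vector if $g=0$. Decompose a standard Gaussian as $z=\zeta e+z_\perp$. Let $\chi$ be the vote on $\langle z,g^p\rangle$, and put $\mu=\mathbb E[\chi\zeta]$, so that $|\mu|\le c$.

**Lemma A.1.** *Both rules of Section 4 are votes. For any vote, $\chi z_\perp$ is standard Gaussian on $e^\perp$ and is independent of $(\zeta,\chi)$. For every vector $\bar g$, the sign vote satisfies*
$$\max\Big\{\big|\mu\langle\bar g,e\rangle-c\|\bar g\|\big|,\ \big\|\,\|\bar g\|\mu e-c\bar g\big\|\Big\}\le2c\|g-\bar g\|+\nu,\tag{2}$$
*and the phase vote satisfies*
$$\mu\langle\bar g,e\rangle\ge\tfrac\varepsilon3\mathbf 1\{\|\bar g\|>\varepsilon\}-2\|g-\bar g\|.\tag{3}$$

*Proof.* For any real $a$, the error $W^p=\lfloor a+U^p\rfloor-U^p+\frac12-a$ is uniform on $[-\frac12,\frac12]$. The sign vote returns the sign of $y+\frac\nu P\sum_pW^p$. The phase vote uses the angle $\omega y+\frac{2\pi}N\sum_pW^p$ modulo $2\pi$. Both laws depend only on $y$.

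Here $y=\|g\|\zeta$, so $z_\perp$ is independent of $(\zeta,\chi)$. Its symmetry gives the claim about $\chi z_\perp$.

The sign vote can err only if $|y|\le\nu/2$. Hence $|y|-\nu\le\chi y\le|y|$, and taking expectations gives $|\mu-c|\,\|g\|\le\nu$. This proves (2) at $\bar g=g$. Both expressions in (2) are $2c$-Lipschitz in $\bar g$, which proves it in general.

For the phase vote, symmetry gives $\mathbb E[\chi\mid y,\omega]=\beta\sin(\omega y)$, where
$$1\ge\beta=\mathbb E\cos\Big(\frac{2\pi}N\sum_pW^p\Big)\ge1-\frac{\pi^2P}{6N^2}>0.97.$$
Gaussian integration by parts yields
$$\mu\|g\|=\beta\varepsilon\int_0^{1/\varepsilon}\omega\|g\|^2e^{-\omega^2\|g\|^2/2}\,d\omega=\beta\varepsilon\big(1-e^{-\|g\|^2/(2\varepsilon^2)}\big).$$
As a function of $\|g\|$, this is nonnegative and 1-Lipschitz, and it exceeds $\varepsilon/3$ beyond $\varepsilon$. Together with $\mu\langle\bar g,e\rangle\ge\mu\|g\|-\|g-\bar g\|$, it gives (3). □

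**Lemma A.2 (Noise absorption).** *Let $\alpha=bh\le\frac14$, $s\le1$ and $s'^2=s^2-bh^2\ge\frac12$. Fix $x$ and put $\gamma^2=\mathbb E\|\nabla f(x+sZ)\|^2$. For independent copies $(z_i,\chi_i)$ of the pair above,*
$$\Big|\mathbb Ef_{s'}\Big(x-h\sum_{i=1}^b\chi_iz_i\Big)-f_s(x)+\alpha\mu\langle\nabla f_s(x),e\rangle\Big|\le5\gamma\alpha^2.$$

*Proof.* Let $\phi_s$ be the density of $\mathcal N(0,s^2)$. Define the functions of one variable
$$q(w)=\mathbb Ef(x+sZ_\perp+we),\qquad Q=q*\phi_{s'}.$$
Jensen's inequality gives $\int q'^2\phi_s\le\gamma^2$. Put $X=-h\sum_i\chi_i\zeta_i$ and $Y=-h\sum_i\zeta_i$.

By Lemma A.1, the component of $-h\sum_i\chi_iz_i+s'Z$ orthogonal to $e$ is Gaussian with variance $bh^2+s'^2=s^2$. It is independent of the component along $e$. Therefore
$$\mathbb Ef_{s'}\Big(x-h\sum_i\chi_iz_i\Big)=\mathbb EQ(X),\quad f_s(x)=\mathbb EQ(Y),\quad\langle\nabla f_s(x),e\rangle=\mathbb EQ'(Y).$$

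We next bound $Q''(w)=s'^{-2}\int q'(v)(v-w)\phi_{s'}(v-w)\,dv$. Note that
$$\phi_s\ge\frac{s'}s\phi_{s'},\qquad\frac{\phi_{s'}(v-w)^2}{\phi_{s'}(v)}=e^{w^2/s'^2}\phi_{s'}(v-2w).$$
The Cauchy–Schwarz inequality now gives
$$Q''(w)^2\le\gamma^2\frac s{s'^3}\Big(1+\frac{w^2}{s'^2}\Big)e^{w^2/s'^2}\le4\gamma^2e^{4w^2}.$$

Both $|X|$ and $|Y|$ are at most $S=\frac1b\sum_i\alpha|\zeta_i|$. By Jensen's inequality,
$$\mathbb E[S^2e^{2S^2}]\le\frac{\alpha^2}{(1-4\alpha^2)^{3/2}}\le1.54\alpha^2,\qquad\mathbb E[Se^{2S^2}]\le\frac{c\alpha}{1-4\alpha^2}\le1.07\alpha.$$
Since $\mathbb EX=-\alpha\mu$ and $\mathbb EY=0$, Taylor expansion at zero gives
$$|\mathbb EQ(X)-\mathbb EQ(Y)+\alpha\mu Q'(0)|\le3.08\gamma\alpha^2,\qquad|Q'(0)-\mathbb EQ'(Y)|\le2.14\gamma\alpha.$$
The claim follows from $3.08+2.14c<5$. □

### A.2 PROOF OF THEOREM 4

Let $g_t=\frac1P\sum_pg_t^p$, with associated $e_t$ and $\mu_t$, and let $\bar g_t=\nabla f_{s_t}(x_t)$. Given $x_t$, the vector $g_t$ has mean $\bar g_t$ and averages $PB$ independent terms. Hence $\mathbb E\|g_t-\bar g_t\|\le G/\sqrt{PB}$.

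Apply Lemma A.2 conditionally on $x_t$ and the local gradients, with $\alpha=\sqrt{b/(2T)}\le\frac14$. Assumption 3 and Jensen's inequality give $\mathbb E\gamma\le G$. We sum over $t$ and use $\mathbb Ef(x_{\rm out})=\mathbb Ef_{s_T}(x_T)$. For either vote, this yields
$$\Big|\mathbb Ef(x_{\rm out})-\mathbb Ef_1(x_0)+\alpha\sum_t\mathbb E[\mu_t\langle\bar g_t,e_t\rangle]\Big|\le5G\alpha^2T.\tag{4}$$
Now use (2) and $c\alpha T=\sqrt{K/\pi}$. The identity holds with
$$|\mathrm{err}|\le\frac{5G\alpha}c+\frac{(2c+1)G}{c\sqrt{PB}}\le5G\sqrt{b/T}+\frac{4G}{\sqrt{PB}}.$$
Finally, $\mathbb E|q^p|\le G/\nu+1$. A prefix code of length $O(\log(2+|q^p|))$ and Jensen's inequality give the upload bound. □

### A.3 PROOF OF THEOREM 5(a) AND (b)

The choices (1) satisfy $T\ge8b$ and
$$400\frac{\Delta^2}{\varepsilon^2}\le K\le802\frac{\Delta^2}{\varepsilon^2},\qquad G\sqrt{b/T}\le\frac{\sqrt2\,\varepsilon}{20},\qquad\frac G{\sqrt{PB}}\le\frac\varepsilon8.$$
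Theorem 4 bounds the expected gradient norm by $(\sqrt\pi/20+\sqrt2/4+1/2)\varepsilon<\varepsilon$. This proves (a).

For (b), inequalities (3) and (4) give
$$\frac\varepsilon3\Pr(\|\bar g_\tau\|>\varepsilon)\le\Delta\sqrt{\frac2K}+5G\alpha+\frac{2G}{\sqrt{PB}}\le\Big(\frac{\sqrt2}{20}+\frac14+\frac14\Big)\frac\varepsilon{12}\le\frac\varepsilon{12}.\qquad\square$$

### A.4 PROOF OF THEOREM 6(a)

Each local loss is $H$-smooth with values in $[0,\Delta]$, so $\|\nabla f^p\|^2\le2H\Delta$. By Hölder's inequality, $\|\nabla^2f\|_F\le H_2:=d^{1/2-1/r}H$.

Use the uniform noise level $\sigma=\varepsilon/(8H_2)$. Assumption 3 holds with $G=\sigma\sqrt{2H\Delta}$, and $\kappa\ge64$ implies $\sigma\varepsilon/2\le G\le\Delta$. Boundedness gives $f_\sigma(x_0)-\inf f\le\Delta$.

Apply Theorem 5(b) with accuracy $\sigma\varepsilon/2$. It uses $O(\Delta^2/(\sigma\varepsilon)^2)=O(\kappa^2d^{1-2/r})$ bits. With probability at least $3/4$, it gives $\|\nabla f_{s_\tau\sigma}(x_\tau)\|\le\varepsilon/2$.

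Output $\hat x=x_\tau+s_\tau\sigma Z$, with a fresh shared $Z$. The Poincaré inequality gives
$$\mathbb E\|\nabla f(\hat x)-\nabla f_{s_\tau\sigma}(x_\tau)\|^2\le\sigma^2H_2^2=\varepsilon^2/64.$$
This deviation exceeds $\varepsilon/2$ with probability at most $1/16$. The success probability is therefore at least $11/16$. □

### A.5 PROOF OF THEOREM 7(a)

We give the comparator the same noise as the iterate. We then bound a path length, in the spirit of results for gradient flow (Gupta et al., 2021). Write $\mathbb E_t$ for expectation given the history before step $t$. The hypotheses imply that every $f_s$ is convex and $G$-Lipschitz, and that
$$\mathbb E_t\|g_t-\bar g_t\|\le Gh,\qquad\nu\le Gh,\qquad hR\le c/12.$$

*Coupling.* Fix $u$ with $\|u-x_0\|\le R$. Put $u_0=u$ and
$$u_{t+1}=u_t-h(\chi_tz_{t,\perp}+\zeta_te_t).$$
By Lemma A.1, the vector in parentheses is conditionally standard Gaussian. Thus $f_{s_t}(u_t)$ is a martingale with mean $f_1(u)$.

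Set $v_t=x_t-u_t$ and $D_t=f_{s_t}(x_t)-f_{s_t}(u_t)$. Then
$$v_{t+1}=v_t-h(\chi_t-1)\zeta_te_t,\qquad D_t\le\langle\bar g_t,v_t\rangle,\qquad D_0\le GR.$$
We must show that $\mathbb ED_K\le24G$.

*Loss decrease.* Define the nonincreasing sequence $A_t=D_0-ch\sum_{k<t}\|\bar g_k\|$, and let $\Gamma=\max_{t\le K}|D_t-A_t|$. By Lemma A.2 and (2), each increment of $D_t-A_t$ has conditional mean at most $8Gh^2$ in absolute value. These means total at most $4G$.

Let $m=\mathbb E_tf_{s_{t+1}}(x_t+hZ)$. The Poincaré inequality gives
$$\mathbb E_t\big(f_{s_{t+1}}(x_{t+1})-m\big)^2\le\sum_\pm\mathbb E_t\big(f_{s_{t+1}}(x_t\pm hZ)-m\big)^2\le2G^2h^2.$$
It also bounds the conditional variance of $f_{s_{t+1}}(u_{t+1})$ by $G^2h^2$. So $D_{t+1}$ has conditional variance at most $6G^2h^2$. Doob's $L^2$ inequality now gives
$$\mathbb E\Gamma\le4G+2\sqrt3\,G\le8G,\qquad\mathbb ED_K\le\mathbb EA_K+4G.\tag{5}$$

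*Distance decrease.* Let $\theta$ be the first $t$ with $D_t<G$, $\|v_t\|>2R$ or $t=K$. For $t<\theta$ we have $\bar g_t\ne0$, and (2) gives
$$\|\bar g_t\|\,\mathbb E_t\langle\mu_te_t,v_t\rangle\ge cD_t-6GhR\ge cD_t/2.$$
Before $\theta$, the process
$$\Psi_t=\|v_t\|^2+ch\sum_{k<t}\frac{D_k}{\|\bar g_k\|}$$
therefore has conditional drift at most $4h^2$.

Each increment of $\|v_t\|^2$ before $\theta$ is at most $8hR|\zeta_t|+4h^2\zeta_t^2$ in absolute value. Its conditional $L^2$ norm is thus at most $9hR$. Hence $\Psi_\theta\le R^2+2+M$, where $M$ is a stopped martingale with $\mathbb EM^2\le81R^2/2$. Markov's inequality yields
$$\Pr(\Psi_\theta>4R^2)\le\Pr(|M|>\tfrac52R^2)\le3/R.\tag{6}$$

*Combining the estimates.* Suppose that both $\Psi_\theta\le4R^2$ and $A_K>2\Gamma+G$. Then $D_t\ge\max\{G,A_t/2\}$ for all $t$, and $\|v_\theta\|\le2R$. It follows that $\theta=K$, and
$$ch\sum_{t<K}\frac{A_t}{\|\bar g_t\|}\le8R^2,\qquad ch\sum_{t<K}\frac{\|\bar g_t\|}{A_t}=\sum_{t<K}\Big(1-\frac{A_{t+1}}{A_t}\Big)\le\ln\frac{A_0}{A_K}\le\ln R.$$
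By Cauchy–Schwarz, $K/\pi=(chK)^2\le8R^2\ln R$. This contradicts the choice of $K$.

Thus $A_K\le2\Gamma+G$ outside the event in (6), while $A_K\le GR$ always. By (5) and (6), $\mathbb ED_K\le16G+G+3G+4G=24G$. □

### A.6 PROOF OF COROLLARY 8

Take the uniform level $\sigma=\delta/w$. Use (1) with $G=\sigma\Lambda$, $\Delta=2\Lambda\delta$ and accuracy $\sigma\varepsilon/8$. Run $J=\lceil\Delta_0/(\Lambda\delta)\rceil$ cycles, each starting from the previous final model. Each cycle uses $O(w^2\Lambda^2/\varepsilon^2)$ votes.

Since $f_\sigma\le f+\Lambda\delta$, the quantities $\mathbb Ef_\sigma(x_0)-\mathbb Ef(x_{\rm out})$ sum over the cycles to at most $J\Delta$. Average Theorem 4 over the cycles and argue as in A.3. At a uniformly random step, the expected Euclidean norm of the noisy gradient is at most $\varepsilon/8$. With probability at least $3/4$, the norm is at most $\varepsilon/2$.

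This gradient equals $\mathbb E\nabla f(x+s\sigma Z)$ for some $s\le1$. Gaussian concentration gives $\Pr(\|Z\|_\circ>w)\le\varepsilon/(4\Lambda)$. Conditioning on $\|Z\|_\circ\le w$ therefore changes the mean by at most $\varepsilon/2$, and leaves an average of gradients within distance $\delta$. □

## B PROOFS OF THE LOWER BOUNDS

Once the shared randomness is fixed, a $K$-bit protocol has at most $2^K$ possible outputs. We give every node the same random loss, independent of that randomness, and show that all these outputs are likely to fail. Averaging then yields a fixed hard loss.

### B.1 PROOFS OF THEOREMS 5(c) AND 7(b)

Take $\Sigma=I$ and $x_0=0$. Draw $a$ uniformly from $\{\pm d^{-1/2}\}^d$. For $0<\lambda\le G/2$ and $R>0$, define
$$f(x)=\lambda(R-\langle a,x\rangle)_++\tfrac G2\psi(x),\qquad\psi(x)=(\|x\|-\sqrt d)_+.$$
This loss is convex, nonnegative and $G$-Lipschitz. The Poincaré inequality gives $\operatorname{Var}\|x+Z\|\le1$, so
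$$\sqrt{\|x\|^2+d-1}-\sqrt d\le\psi_1(x)\le\frac12+\frac{\|x\|^2}{2\sqrt d}.\tag{7}$$

Let $\varrho$ be the largest value of $|\langle a,x\rangle|/\|x\|$ over the nonzero possible outputs, or zero if there are none. For each fixed unit vector $v$, the variable $\sqrt d\langle a,v\rangle$ is 1-sub-Gaussian. Hence
$$\Pr(\varrho\sqrt d>3\sqrt K)\le2^{K+1}e^{-9K/2}<0.05,\qquad\mathbb E[\varrho\sqrt d]\le\sqrt{2(K+1)\ln2}.\tag{8}$$

*Proof of Theorem 5(c).* Set $\lambda=4\varepsilon$ and $R=\Delta/(8\varepsilon)$. Then $f_1(0)\le\Delta/2+1.6\varepsilon+G/4\le\Delta$. Work on the event $\varrho\sqrt d\le3\sqrt K$, on which $\varrho\le1/2$.

For a possible output $x$, rotational symmetry gives
$$\nabla f_s(x)=-4\varepsilon\pi_xa+\tfrac G2\beta_x\frac x{\|x\|},\qquad\pi_x=\Pr(\langle a,x\rangle+s\zeta<R).$$
Here $\beta_x$ is the radial derivative of $\psi_s$, and the second term is absent at $x=0$. Since $\varrho\le1/2$,
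$$\|\nabla f_s(x)\|\ge\tfrac{\sqrt3}2\max\{4\varepsilon\pi_x,\ G\beta_x/2\}.$$

If $\|x\|\le4\sqrt d$, then $\langle a,x\rangle\le12\sqrt K\le R$, so $\pi_x\ge1/2$. Otherwise, convexity and (7) give
$$\beta_x\ge\frac{\psi_s(x)-\psi_s(0)}{\|x\|}\ge\frac{\|x\|-\sqrt d-1/2}{\|x\|}\ge\frac58.$$
In both cases the gradient norm exceeds $\varepsilon$. □

*Proof of Theorem 7(b).* Set $\lambda=G/2$. By (7) and $d\ge R^4$, the comparator $Ra$ has $f_1(Ra)\le0.7G$. Every possible output satisfies $\langle a,x\rangle\le\varrho\sqrt d+\psi(x)$, and hence $f(x)\ge\frac G2(R-\varrho\sqrt d)$. By (8) and $1\le K\le R^2/12$, we have $\mathbb E[\varrho\sqrt d]\le R/2$. □

**Remark B.1 (The noise must be withdrawn).** Take the instance of Theorem 5(c), with $G\le\Delta/4$ and $d\ge R^4$. Then $f_1(0)\ge\Delta/2$ and $\inf f_1\le\Delta/4$. By Jensen's inequality and (7), any $x$ with $f_1(x)\le\Delta/4$ has
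$$\langle a,x\rangle\ge R/2,\qquad\|x\|^2\le3\sqrt d\,\Delta/G.$$
By (8), finding such a point with probability above $0.05$ requires $K=\Omega(\sqrt d\,G\Delta/\varepsilon^2)$. Descent on a fixed smoothed objective therefore cannot be dimension-free.

### B.2 PROOF OF THEOREM 6(b)

The hard loss has one hidden layer of sine units with trainable biases. Draw independent uniform phases $\theta_i\in[0,2\pi)$, put $\rho=8\varepsilon d^{1/r-1/2}/H$, and define
$$S(x)=\frac{4\varepsilon\rho}{\sqrt d}\sum_{i=1}^d\sin\Big(\frac{x_i}\rho-\theta_i\Big),\qquad f(x)=\frac\Delta2\Big(1+\sin\frac{2S(x)}\Delta\Big).$$
Then $0\le f\le\Delta$, $\|\nabla S\|\le4\varepsilon$ and $\|\nabla^2S\|_{S_r}\le H/2$. The chain rule and $\kappa\ge64$ give
$$\|\nabla^2f\|_{S_r}\le H/2+32\varepsilon^2/\Delta\le H.$$

For a fixed $x$, Hoeffding's inequality gives
$$\Pr(|S(x)|>\Delta/2)\le2\exp\big(-2^{-13}\kappa^2d^{1-2/r}\big),\qquad\Pr(\|\nabla S(x)\|<2\varepsilon)\le e^{-d/8}.$$
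Outside these two events, $\|\nabla f(x)\|\ge2\varepsilon\cos1>\varepsilon$. A union bound over the possible outputs shows that the success probability is at most
$$3\cdot2^K\exp\big(-2^{-13}\min\{d,\kappa^2d^{1-2/r}\}\big).$$
Requiring this to be at least $2/3$ gives the stated bound on $K$. □
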